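# SGD for Nonconvex Variational Inference: A Sharp Stability Threshold under Unbounded Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for Black-Box Variational Inference (BBVI) often rest on the Blum–Gladyshev (BG) condition, which lets the gradient variance grow quadratically with the parameters. Without convexity, a recent analysis of minibatch projected Stochastic Gradient Descent (SGD) in this setting has to assume that the iterates stay bounded. We determine when this assumption holds. For step sizes $\gamma_k$ and batch sizes $N_k$, let $S_k=\sum_{j<k}\gamma_j$ and $W_k=\sum_{j\ge k}\gamma_j^2/N_j$. If $S_kW_k\to0$ and the steps are small, then on every smooth coercive BG problem the iterates are almost surely bounded and approach stationarity. Conversely, consider any Robbins–Monro schedule with bounded steps and nonincreasing $\gamma_k/N_k$ that violates this condition. We construct two smooth functions on the plane, with a coercive average, on which SGD escapes to infinity with probability at least $0.99$. For steps $k^{-\alpha}$, stability therefore requires $\alpha>2/3$, in place of the classical $\alpha>1/2$. Finally, we show that BBVI is more stable than BG predicts. With a log-concave elliptic family, every polynomial Robbins–Monro schedule is stable, for smooth posteriors that may be multimodal and heavy-tailed.

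## 1 Introduction

Variational Inference replaces a posterior density proportional to $e^{-f}$ on $\mathbb R^d$ by the member of a tractable family $(p_\theta)$ that minimizes the negative Evidence Lower Bound (ELBO),
$$\theta\mapsto\mathbb E_{x\sim p_\theta}\left[f(x)+\log p_\theta(x)\right].$$
BBVI [17] carries out this minimization by SGD. Its gradient estimates do not have bounded variance. Writing $F$ for the objective and $\theta^0$ for the starting point, they satisfy instead the condition of Blum and Gladyshev [3, 9, 11]:
$$\mathbb E[g(\theta)]=\nabla F(\theta),\qquad \mathbb E\|g(\theta)-\nabla F(\theta)\|^2\le a\|\theta-\theta^0\|^2+b. \tag{BG}$$
The same condition holds for SGD on any finite sum of functions with Lipschitz gradients.

Labarrière, Molinari, Villa and Rosasco [14] analyze projected SGD with preconditioning and dynamic batching under (BG). For convex objectives they obtain convergence under the Robbins–Monro conditions [19]
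$$\sum_k\gamma_k=\infty,\qquad \sum_k\gamma_k^2/N_k<\infty. \tag{RM}$$
For nonconvex objectives they assume that the iterates are bounded, which makes the variance bounded too. This leaves out the feedback that (BG) allows: noise raises the objective, the descent that follows may carry the iterate farther away, and the noise is larger there. Wu [23] has since controlled this feedback in the unconstrained case for suitably decreasing steps. It remains to know whether the feedback can really make SGD diverge under (RM), for which schedules, and whether BBVI is affected. Our contributions are the following.

- **A sufficient condition.** Minibatch projected SGD is stable and approaches stationarity whenever $S_kW_k\to0$. No boundedness is assumed, and the batches need not grow. The proof also gives the optimal rate $K^{-1/3}$ at all horizons $K$ simultaneously, with no logarithmic factor.
- **Its necessity.** When $\gamma_k/N_k$ is nonincreasing, the condition is necessary already for an average of two smooth functions of two variables. In particular, (RM) does not make SGD converge on smooth coercive finite sums.
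- **Guarantees for BBVI beyond the threshold.** Each additional moment of the base distribution enlarges the range of schedules that we prove stable. For Gaussian, Laplace and uniform bases, all three batching strategies of [14] remain valid without convexity, although each can diverge under (BG) alone.

Section 2 describes the setting. Section 3 states the result for BBVI (Theorem 1). Section 4 gives the general threshold (Theorems 2 and 3, Corollary 1), and Section 5 discusses limitations. Related work is reviewed in Appendix A and the proofs are in Appendix B.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $\mathcal P_\Theta$ for the projection onto $\Theta$, and $\mathbb E_k$ for the expectation given the first $k$ iterations. A function is $L$-smooth if its gradient is $L$-Lipschitz, and smooth if this holds for some $L$. It is coercive if it tends to $+\infty$ at infinity. It has $r$-growth if it is bounded below by $c_1\|\cdot\|^r-c_2$ with $c_1>0$.

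## 2 Background on Black-Box Variational Inference

### 2.1 Elliptic location-scale families

Let $p$ be a rotation invariant density on $\mathbb R^d$ with finite entropy. We take it standardized, meaning that $z\sim p$ has identity covariance. The variational family consists of the laws of $\mu+\Sigma z$, with $\Sigma$ symmetric positive definite. For $\theta=(\mu,\Sigma)$, the negative ELBO equals, up to a constant,
$$\mathcal L(\theta)=\mathcal F(\theta)-\log\det\Sigma,\qquad \mathcal F(\theta)=\mathbb E_{z\sim p}[f(\mu+\Sigma z)].$$
Suppose that $f$ is $L$-smooth, possibly nonconvex. Then $\mathcal F$ is $L$-smooth on the whole space of pairs $(\mu,\Sigma)$, and $\mathcal L$ is $2L$-smooth on the closed convex set
$$\Theta_L=\{(\mu,\Sigma):\ \Sigma\succeq L^{-1/2}I\},$$
see [8].

### 2.2 Gradient estimation and schedules

From a sample $z\sim p$, with $x=\mu+\Sigma z$, one forms the unbiased reparameterization estimate
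$$g(\theta)=\left(\nabla f(x),\ \operatorname{sym}(\nabla f(x)z^\top)-\Sigma^{-1}\right).$$
Let $g^k$ be the average of $N_k$ independent copies of $g(\theta^k)$. The method of [14] starts from a deterministic $\theta^0\in\Theta$ and iterates
$$\theta^{k+1}=\mathcal P_\Theta\left(\theta^k-\gamma_k\Lambda g^k\right), \tag{MPSGD}$$
with $\Theta=\Theta_L$. The preconditioner $\Lambda$ multiplies each of the two blocks by a scalar in $(0,1]$.

Since $\Theta$ is a product over the blocks, the substitution $\theta=\Lambda^{1/2}\theta'$ turns (MPSGD) into the same method with $\Lambda=I$, without increasing the smoothness constant. We always work in these rescaled variables.

To a schedule $(\gamma_k,N_k)$ satisfying (RM) we associate
$$w_k=\frac{\gamma_k^2}{N_k},\qquad S_k=\sum_{j<k}\gamma_j,\qquad W_k=\sum_{j\ge k}w_j,\qquad H=\limsup_{k\to\infty}S_kW_k\in[0,\infty].$$
For an $L$-smooth objective $F$ on $\Theta$, stationarity is measured by the gradient mapping
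$$G(\theta)=2L\left(\theta-\mathcal P_\Theta\left(\theta-\tfrac1{2L}\nabla F(\theta)\right)\right).$$
It equals $\nabla F$ in the unconstrained case. For $\mathcal L$, this definition is used with $2L$ in place of $L$.

## 3 Guarantees for Black-Box Variational Inference

**Theorem 1.** *Let $f$ be $L$-smooth, with $\int e^{-\eta f}<\infty$ for some $\eta\in(0,1)$. Let the schedule satisfy (RM), $\gamma_k\le1/(8L)$ for large $k$, and*
$$\sup_k S_kW_k^m<\infty\quad\text{for some } m\ge1.$$
*Assume that $\mathbb E\|z\|^q<\infty$, with $q=4$ if $m=1$ and with some $q>2m+2$ if $m>1$.*

*Then $\mathcal L$ attains its minimum on $\Theta_L$. Almost surely, the iterates of (MPSGD) are bounded, $\mathcal L(\theta^k)$ converges, and $\nabla\mathcal L(\theta^k)\to0$. Moreover,*
$$\sum_k\gamma_k\,\mathbb E\|G(\theta^k)\|^2<\infty,\qquad\text{so that}\qquad \min_{k<K}\mathbb E\|G(\theta^k)\|^2=O(1/S_K).$$

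The proof is in Appendix B.4. The integrability assumption follows from $r$-growth of $f$ for any $r>0$, the growth hypothesis in the existence theorem of [14]. It also allows posteriors with polynomial tails.

To read the theorem, take $\gamma_k\asymp k^{-\alpha}$ and $N_k\asymp k^\beta$, with $\alpha\in[0,1)$ and $\beta\ge0$. Then (RM) means $2\alpha+\beta>1$. After $E=\sum_{k<K}N_k$ gradient evaluations, the rate is $O(E^{-(1-\alpha)/(1+\beta)})$.

- **Finite kurtosis.** The theorem applies when $3\alpha+\beta\ge2$. The best resulting rate is $E^{-1/3}$.
- **Student-t with $\nu>4$ degrees of freedom.** It applies when $1-\alpha<(\nu/2-1)(2\alpha+\beta-1)$. For constant batches, this reads $\alpha>\nu/(2\nu-2)$.
- **Log-concave bases.** All moments are finite, so it applies whenever $2\alpha+\beta>1$. The rate can be made arbitrarily close to $E^{-1/2}$.

The next section shows that no argument based only on smoothness, coercivity and (BG) can reach the region $3\alpha+\beta<2$.

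## 4 Stability of Minibatch Projected SGD under Assumption (BG)

We now consider (MPSGD), with $\Lambda=I$, for a general objective. The block preconditioners of [14] are covered by the rescaling in Section 2.2.

**Assumption 1.** The set $\Theta\subset\mathbb R^D$ is nonempty, closed and convex. The function $F$ is $L$-smooth on $\Theta$, and $F^*=\inf_\Theta F$ is finite. Each $g^k$ averages $N_k$ conditionally independent estimates satisfying (BG), with $a>0$ and $b\ge0$.

### 4.1 Convergence below the threshold

**Theorem 2.** *Suppose that Assumption 1 and (RM) hold, that $\gamma_k\le1/(4L)$ for large $k$, and that $aLH\le10^{-7}$.*

1. *We have $\sum_k\gamma_k\mathbb E\|G(\theta^k)\|^2<\infty$, and $G(\theta^k)\to0$ almost surely.*
2. *If $F$ is coercive on $\Theta$, then almost surely the iterates are bounded and $F(\theta^k)$ converges.*
3. *If $\gamma_k\le1/(4L)$ and $a(1+4LS_k)W_k\le10^{-6}$ for every $k$, then*
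$$\sum_{k\ge0}\gamma_k\,\mathbb E\|G(\theta^k)\|^2\le18\left(F(\theta^0)-F^*+LbW_0\right).$$

The proof is in Appendix B.1. The product $S_kW_k$ has a simple interpretation. A gradient trajectory that loses height $\Delta$ during a time $S_k$ can travel a distance $R\approx\sqrt{S_k\Delta}$. At that distance, the remaining noise can restore a height of order $LaR^2W_k=(aLS_kW_k)\Delta$. Thus $aLS_kW_k$ is the gain of the feedback loop. Hardy's inequality makes this estimate valid on all time scales at once.

**Remark 1 (Optimal rate without a horizon).** Take $N_k=1$ and $\gamma_k=\gamma(k+1)^{-2/3}$, with $\gamma$ small in terms of $a$ and $L$. Item 3 gives $\min_{k<K}\mathbb E\|G(\theta^k)\|^2=O(K^{-1/3})$ for all $K$. The exponent matches the $\Omega(\epsilon^{-6})$ oracle lower bound of [10] for reaching gradient norm $\epsilon$.

### 4.2 Divergence above the threshold

For $F:\mathbb R^2\to\mathbb R$, define
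$$F_\pm(x,y)=F(x,y)\pm\sqrt a\,xy,\qquad\text{so that}\qquad F=\tfrac12(F_++F_-).$$
Each sample is $\nabla F_+$ or $\nabla F_-$ with equal probability. With $\Theta=\mathbb R^2$ and $\theta^0=0$, this estimate satisfies (BG) with $b=0$.

**Theorem 3.** *There is a universal constant $C_0$ with the following property. Let the schedule satisfy (RM), with $\gamma_k/N_k$ nonincreasing. Let $a,L>0$ satisfy*
$$\sup_k\gamma_k\le\frac1{C_0L},\qquad aLH>C_0.$$
*Then there is a coercive $L$-smooth $F:\mathbb R^2\to\mathbb R$ such that, with probability at least $0.99$, minibatch SGD on $F_\pm$ started at the origin satisfies*
$$\|\theta^k\|\to\infty\qquad\text{and}\qquad F(\theta^k)\to\infty.$$
*Suppose in addition that $\gamma_k\sim\gamma k^{-\alpha}$ and $N_k\sim Nk^\beta$, that $r\in(1,2)$, and that $aLH$ exceeds a constant depending only on $r$. Then $F$ can be chosen with $r$-growth, and $\limsup_k\|\nabla F(\theta^k)\|=\infty$ on the same event.*

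The construction, given in Appendix B.2, alternates long gentle descents with short ratchets. In a ratchet, the fluctuations of $y$ switch obstacles on and off, so that $x$ advances while the objective increases. Together, the two theorems give an exact criterion.

**Corollary 1.** *Let the schedule satisfy (RM), with $\gamma_k\to0$ and $\gamma_k/N_k$ nonincreasing. The following statements are equivalent.*

1. *$S_kW_k\to0$.*
2. *The iterates are almost surely bounded for every coercive problem satisfying Assumption 1.*
3. *The iterates of minibatch SGD are almost surely bounded for every coercive average of two smooth functions on $\mathbb R^2$.*

For polynomial schedules the criterion is
$$3\alpha+\beta>2.$$
If $3\alpha+\beta<2$, then $H=\infty$, and Theorem 3 applies for every $a>0$. For example, steps of order $k^{-0.6}$ with a fixed batch size can diverge. So can a small constant step with batches of order $k^{1.5}$.

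**Remark 2 (The growth exponent is sharp).** If $F$ has $2$-growth, items 1 and 2 of Theorem 2 hold with no condition on $H$, as shown at the end of Appendix B.1. Hence $r<2$ cannot be improved in Theorem 3.

## 5 Conclusion and Perspectives

Under (BG), the stability of nonconvex SGD is governed by the product $S_kW_k$. The Robbins–Monro conditions are insufficient even for two smooth functions in the plane. BBVI remains stable well beyond this threshold because only rare samples of the base distribution can make its variance large relative to its objective.

Three limitations remain. The necessity result assumes that $\gamma_k/N_k$ is nonincreasing. When $0<H<\infty$, the critical value of $aLH$ is located only between two universal constants. Finally, our divergent example is not itself an ELBO, so we do not know whether the moment condition in Theorem 1 is necessary. In particular, it is open whether $\nu/(2\nu-2)$ is the true threshold for Student-t families.

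## A Related works

**Black-Box Variational Inference.** Guarantees for log-concave targets are given in [9, 13, 14], and for the last iterate in [22]. For nonconvex targets, [13] uses a quadratic growth assumption and [14] assumes bounded iterates. Theorem 1 needs neither.

**Nonconvex optimization under (BG).** The condition is surveyed in [1]. Fazla et al. [10] prove oracle lower bounds and match them with an anchored method, and [21] studies normalized methods. The closest work to Theorem 2 is that of Wu [23], who couples descent and displacement estimates for ordinary unconstrained SGD. He obtains the rate $K^{-1/3}$ with steps tuned to the horizon. For a single run with decreasing steps, he obtains almost sure stationarity and the same rate up to a logarithmic factor. Our proof uses the same kind of coupling. It identifies the criterion $S_kW_k\to0$, removes the logarithm and allows constraints. Oracle lower bounds concern finite horizons and do not imply divergence on a fixed objective. We know of no earlier counterpart of Theorem 3.

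**Stability of stochastic approximation.** Classical results control the variance by the gradient [2] or by the objective [12], or assume a restoring drift [4, 16]. The condition of [12] covers smooth finite sums whose terms are each bounded below. Theorem 3 shows that coercivity of the average cannot replace this hypothesis.

**Techniques.** We use the Moreau envelope as a Lyapunov function, following Davis and Drusvyatskiy [7]. The product $S_kW_k$ is the quantity in Muckenhoupt's characterization of weighted Hardy inequalities [15]. Transport by switching between two potentials is a known mechanism in the physics of Brownian motors [5, 18]. Here the switching is produced by the sampling noise of SGD on one fixed function.

## B Technical proofs

### B.1 Proof of Theorem 2

For $\theta\in\Theta$, let $\hat\theta$ minimize the strongly convex function $F+L\|\cdot-\theta\|^2$ over $\Theta$. Set
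$$\delta(\theta)=\|\theta-\hat\theta\|,\qquad V(\theta)=F(\hat\theta)-F^*+L\delta(\theta)^2.$$
The optimality condition says that, for every $\gamma>0$,
$$\hat\theta=\mathcal P_\Theta\left(\hat\theta-\gamma\nabla F(\hat\theta)+2\gamma L(\theta-\hat\theta)\right). \tag{1}$$
With $\gamma=1/(2L)$, this places $\hat\theta$ within $\delta(\theta)/2$ of $\mathcal P_\Theta(\theta-\nabla F(\theta)/(2L))$. Therefore
$$L\delta(\theta)\le\|G(\theta)\|\le3L\delta(\theta). \tag{2}$$

We prove a more flexible statement, which will also be used for BBVI. Write $e_k=g^k-\nabla F(\theta^k)$.

**Proposition 1.** *Let $F$ and $\Theta$ be as in Assumption 1, and let (RM) hold. Suppose that $\mathbb E_ke_k=0$ and*
$$N_k\,\mathbb E_k\|e_k\|^2\le a_k\|\theta^k-\theta^0\|^2+b_k+c_kV(\theta^k), \tag{3}$$
*for nonnegative deterministic sequences with $\sum_k(a_k+b_k+c_k)w_k<\infty$. Suppose that, for some $K$ and all $k\ge K$,*
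$$\gamma_k\le\frac1{4L},\qquad (1+4LS_k)\sum_{j\ge k}a_jw_j\le10^{-6},\qquad L\sum_{j\ge K}c_jw_j\le\frac14. \tag{4}$$
*Then items 1 and 2 of Theorem 2 hold, and*
$$\sum_{k\ge K}\gamma_k\mathbb E\|G(\theta^k)\|^2\le18\left(\mathbb EV(\theta^K)+Lr_K\right),$$
*where $r_K=\sum_{k\ge K}w_k\left(2a_k\mathbb E\|\theta^K-\theta^0\|^2+b_k\right)$.*

*Proof.* Since $V(\theta)\le F(\theta^0)-F^*+L\|\theta-\theta^0\|^2$, induction shows that every iterate has a finite second moment. Put $\delta_k=\delta(\theta^k)$ and $u_k=\gamma_k^2\mathbb E\|e_k\|^2$. For $k\ge i\ge K$, equation (1) and nonexpansiveness of the projection give
$$\mathbb E_k\|\theta^{k+1}-\hat\theta^i\|^2\le\left\|\theta^k-\hat\theta^i-\gamma_k\big(\nabla F(\theta^k)-\nabla F(\hat\theta^i)\big)-2\gamma_kL(\theta^i-\hat\theta^i)\right\|^2+\gamma_k^2\mathbb E_k\|e_k\|^2. \tag{5}$$

**Descent.** For $i=k$, the first term on the right of (5) is at most $(1-\gamma_kL)^2\delta_k^2$. Using $\hat\theta^k$ as a competitor in the minimization defining $V(\theta^{k+1})$, we obtain
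$$\mathbb E_kV(\theta^{k+1})\le V(\theta^k)-L^2\gamma_k\delta_k^2+L\gamma_k^2\mathbb E_k\|e_k\|^2. \tag{6}$$

**Displacement over a short time.** Split the indices $k\ge K$ into consecutive blocks $I_0,I_1,\dots$, each with total step size in $[\frac1{4L},\frac1{2L}]$. Set $i_0=K$. For $n\ge1$, let $i_n\in I_n$ minimize $\mathbb E\delta_k^2$ over that block. These indices are deterministic and satisfy
$$S_{i_{n+1}}-S_{i_n}\le\frac1L,\qquad n\le4LS_{i_n},\qquad \mathbb E\delta_{i_n}^2\le4L\sum_{k\in I_n}\gamma_k\mathbb E\delta_k^2\quad(n\ge1). \tag{7}$$
The first two inequalities also hold for $n=0$.

Fix $n$. For $i_n\le k\le i_{n+1}$, set $Z_k=\|\theta^k-\hat\theta^{i_n}\|^2+\delta_{i_n}^2$, so that $\|\theta^k-\theta^{i_n}\|^2\le2Z_k$. The linear map $(s,s')\mapsto((1+\gamma L)s+2\gamma Ls',\,s')$ has norm at most $1+3\gamma L$. Hence (5) yields
$$\mathbb E_kZ_{k+1}\le(1+3\gamma_kL)^2Z_k+\gamma_k^2\mathbb E_k\|e_k\|^2.$$
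It follows that
$$Z_k\prod_{i_n\le j<k}(1+3\gamma_jL)^{-2}+\sum_{k\le j<i_{n+1}}\gamma_j^2\,\mathbb E_k\|e_j\|^2$$
is a nonnegative supermartingale. The product is at least $e^{-6}$ by (7). Define
$$\rho_n^2=2e^6\Big(2\,\mathbb E\delta_{i_n}^2+\sum_{i_n\le j<i_{n+1}}u_j\Big).$$
Taking expectations, and then applying the maximal inequality (Lemma 3), we get for every $s>0$
$$\mathbb E\|\theta^k-\theta^{i_n}\|^2\le\rho_n^2,\qquad \mathbb P\Big(\max_{i_n\le k\le i_{n+1}}Z_k>s\Big)\le\frac{\rho_n^2}{s}. \tag{8}$$

**Closing the loop.** Fix $\bar n\ge1$ and set
$$U=\sum_{K\le k<i_{\bar n}}u_k<\infty,\qquad Q=\frac{\mathbb EV(\theta^K)}L+U.$$
Summing (6) gives $\mathbb EV(\theta^k)\le LQ$ for $K\le k\le i_{\bar n}$, and $L\sum_{K\le k<i_{\bar n}}\gamma_k\mathbb E\delta_k^2\le Q$. Together with (7) and $L\delta_K^2\le V(\theta^K)$, this gives
$$\sum_{n<\bar n}\rho_n^2\le20e^6Q. \tag{9}$$
By (8) and Minkowski's inequality, $\mathbb E\|\theta^k-\theta^K\|^2\le(\rho_0+\dots+\rho_n)^2$ for $i_n\le k<i_{n+1}$.

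Let $\omega_n=\sum_{i_n\le k<i_{n+1}}a_kw_k$. By (4) and (7), $(n+1)\sum_{j\ge n}\omega_j\le10^{-6}$. Hardy's inequality (Lemma 2) and (9) give
$$\sum_{K\le k<i_{\bar n}}a_kw_k\,\mathbb E\|\theta^k-\theta^K\|^2\le80e^6\,10^{-6}\,Q.$$
Multiplying (3) by $w_k$ and summing, we conclude that
$$U\le\left(160e^6\,10^{-6}+\tfrac14\right)Q+r_K\le\tfrac12Q+r_K.$$
Thus $Q\le2\mathbb EV(\theta^K)/L+2r_K$, uniformly in $\bar n$. The stated bound now follows from (2). We also obtain $\sum_ku_k<\infty$ and $\sum_n\rho_n^2<\infty$.

**Almost sure statements.** By (8) and the Borel–Cantelli lemma, the maximum of $Z_k$ over the $n$-th segment tends to zero almost surely. The map $G$ is $5L$-Lipschitz, so on that segment
$$\|G(\theta^k)\|\le3L\delta_{i_n}+5L\|\theta^k-\theta^{i_n}\|\le11L\sqrt{Z_k}.$$
Hence $G(\theta^k)\to0$, and $\delta_k\to0$ by (2).

By (6) and the Robbins–Siegmund theorem (Lemma 3), $V(\theta^k)$ converges almost surely. Therefore $F(\hat\theta^k)$ converges. If $F$ is coercive, then $(\hat\theta^k)$ is bounded, and so is $(\theta^k)$. Since $F$ is Lipschitz on bounded sets, $F(\theta^k)$ converges too. ∎

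To deduce Theorem 2, take $a_k=a$, $b_k=b$ and $c_k=0$. Since $\limsup_k a(1+4LS_k)W_k=4aLH<10^{-6}$, condition (4) holds for large $K$. Under the hypotheses of item 3, it holds with $K=0$.

For Remark 2, quadratic growth gives $\|\theta\|^2\le2\|\hat\theta\|^2+2\delta(\theta)^2\le C(1+V(\theta))$. So (3) holds with $a_k=0$ and constant $b_k,c_k$, and (4) holds for large $K$.

### B.2 Proof of Theorem 3

Fix a $C^\infty$ function $\psi\ge0$, supported in $[1/3,2/3]$, with integral one. Let $\Psi(s)=\int_{-\infty}^s\psi$. Fix also a nondecreasing $C^\infty$ function $\chi$ that vanishes on $(-\infty,-1]$ and satisfies $\chi(s)+\chi(-s)=1$.

We construct an $L_0$-smooth function, where $L_0$ is universal. Multiplying the steps by $L/L_0$ and the functions $F_\pm$ by $L_0/L$ changes neither the iterates nor the product $aLH$. Writing $\lambda=\sqrt a$ after this normalization, we may therefore assume that
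$$\gamma_k\le\frac1{20\|\psi\|_\infty}\le1$$
and that $\lambda^2H$ exceeds a constant of our choice.

The parameters are chosen in the following order.

1. Set $B=2$, or $B=10^{4r/(2-r)}$ for the last assertion of the theorem.
2. Choose a small universal $\varepsilon>0$.
3. Choose $A$ large, depending on $\varepsilon$ and $B$. We assume $\lambda^2H>2A^2$.
4. Choose a time $t_1$ large, depending on all of the above, on $\lambda$ and on the schedule.

Constants $c,C,C_1$ are universal and do not depend on $\varepsilon$. Constants $C'$ may depend on $\varepsilon$ and $B$.

#### Step 1: choice of time scales

Define $T(s)=\gamma_k/N_k$ for $s\in[S_k,S_{k+1})$, and $W(s)=\int_s^\infty T$. Then $W(S_k)=W_k$. As $T$ is nonincreasing and integrable, $sT(s)\to0$. Call $t$ *admissible* if
$$\lambda^2t^2T(t)\ge A^2,\qquad T(t/8)\le1024\,T(t). \tag{10}$$

There are arbitrarily large admissible times. Indeed, $S_kW_k=S_k\int_{S_k}^\infty T$ implies $\limsup_s s^2T(s)\ge H$. So there are arbitrarily large $t_*$ with $\lambda^2t_*^2T(t_*)\ge2A^2$. Choose $t\le t_*$ such that
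$$t^3T(t)\ge\tfrac12\sup_{s\le t_*}s^3T(s).$$
Both inequalities in (10) follow. Moreover $t^3T(0)\ge A^2t_*/\lambda^2$, so $t$ is large when $t_*$ is.

Choose admissible times with $t_{i+1}\ge10^4t_i$, such that
$$\sum_{i\ge1}\left(\lambda^2W(t_i/4)+1/t_i\right) \tag{11}$$
is as small as required below.

For a polynomial schedule, $T(s)$ is asymptotic to a multiple of $s^{-\kappa}$, where $\kappa=(\alpha+\beta)/(1-\alpha)$. The hypotheses (RM) and $H>0$ give $1<\kappa\le2$. All large times are then admissible, and we take $t_{i+1}=10^4t_i$. The sum (11) tends to zero as $t_1\to\infty$.

#### Step 2: the objective

Set
$$\Delta_i=B^i,\quad R_i=\sqrt{t_i\Delta_i},\quad v_i=\frac{3R_i}{t_i},\quad \sigma_i=\lambda R_i\sqrt{T(t_i)},\quad \ell_i=\varepsilon\sigma_i.$$
Let $J_i$ be the smallest even integer at least $4+10\Delta_{i+1}/\ell_i^2$. The $i$-th ratchet will start at $R_i$ and consist of $J_i$ cells of length $\ell_i$.

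By construction and (10),
$$R_{i+1}\ge100R_i,\qquad v_{i+1}t_i\le\sqrt B\,R_i,\qquad \ell_i\ge\varepsilon AR_i/t_i.$$
The ratios $\ell_i/R_i$ and $\ell_i^2/\Delta_i=\varepsilon^2\lambda^2t_iT(t_i)$ are uniformly small for large $t_1$. Taking $A$ and then $t_1$ large, we obtain
$$v_i,v_{i+1}\le\ell_i,\qquad (J_i+4)\ell_i\le\frac{R_i}{100},\qquad 4\ell_i^2\le\Delta_i,\qquad J_i\le6+\frac{10Bt_i}{\varepsilon^2A^2}. \tag{12}$$

Let $v(x)$ be the continuous function equal to

- $v_1$ on $(-\infty,\,R_1-2\ell_1]$,
- $\ell_i$ on $[R_i-\ell_i,\ R_i+(J_i+1)\ell_i]$,
- $v_{i+1}$ on $[R_i+(J_i+2)\ell_i,\ R_{i+1}-2\ell_{i+1}]$,

and affine on the remaining intervals. It is $1$-Lipschitz by (12). Define $F(x,y)=\frac\varepsilon2y^2+\Phi(x,y)$, where
$$\Phi(x,y)=\tfrac12(-x-R_1)_+^2-\int_0^xv+\sum_{i\ge1}4\ell_i^2\sum_{j=0}^{J_i-1}\chi\Big(\frac{(-1)^jy}{\ell_i}\Big)\Psi\Big(\frac{x-R_i}{\ell_i}-j\Big).$$
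We call the term of index $(i,j)$ an *obstacle*. Its $x$-derivative lies in $[0,4\ell_i\|\psi\|_\infty]$. This derivative vanishes outside the middle third of cell $j$, and also whenever $(-1)^jy\le-\ell_i$.

**Smoothness.** Since $\chi'$ is even, ratchet $i$ contributes
$$4\ell_i\,\chi'(y/\ell_i)\sum_{j<J_i}(-1)^j\Psi\big((x-R_i)/\ell_i-j\big)$$
to $\partial_y\Phi$. The alternating sum belongs to $[0,1]$. It vanishes before the first obstacle and, as $J_i$ is even, after the last. Thus $|\partial_y\Phi|\le C_1\ell_i$ in ratchet $i$, and $\partial_y\Phi=0$ between ratchets. Differentiating once more bounds the second derivatives of the obstacle sum by a universal constant. Hence $F$ is $L_0$-smooth.

**Coercivity.** Let $U_i$ be the value of $\Phi$ at $x=R_i-2\ell_i$, which does not depend on $y$. Crossing a pair of cells adds $4\ell_i^2$ through the obstacles and removes $2\ell_i^2$ through $v$. Therefore
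$$\Phi\ge U_i-4\ell_i^2\quad\text{for } x\in[R_i-2\ell_i,\ R_i+(J_i+2)\ell_i].$$
At the right endpoint, $\Phi\ge U_i+(J_i-4)\ell_i^2\ge U_i+10\Delta_{i+1}$. The following descent removes at most $v_{i+1}R_{i+1}=3\Delta_{i+1}$, so $U_{i+1}\ge U_i+7\Delta_{i+1}$. Since $U_1\ge-3\Delta_1$,
$$\Phi\ge3\Delta_i\quad\text{for } x\in[R_i-2\ell_i,\ R_{i+1}-2\ell_{i+1}],\quad i\ge2.$$
To the left of these intervals, $\Phi\ge\frac12(-x-R_1)_+^2-4\Delta_1$. Hence $F$ is coercive.

In the polynomial case, $(10^4B)^{r/2}=B$, so $R_{i+1}^r=O(\Delta_i)$ and $F$ has $r$-growth. Also $B>10^4$, so $v_i\to\infty$.

#### Step 3: crossing one ratchet

Let $\xi_k$ be the average of the $N_k$ signs sampled at iteration $k$. The method reads
$$\begin{aligned}x_{k+1}&=x_k-\gamma_k\partial_x\Phi(\theta^k)-\lambda\gamma_k\xi_ky_k,\\ y_{k+1}&=(1-\varepsilon\gamma_k)y_k-\gamma_k\partial_y\Phi(\theta^k)-\lambda\gamma_k\xi_kx_k.\end{aligned}$$
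Let $k_i$ be the first index with $S_k\ge t_i/4$, and set
$$\mathcal G_i=\{(x,y):\ 0.7R_i\le x\le0.8R_i,\ |y|\le\sqrt{t_i}\,\sigma_i\}.$$

**Lemma 1.** *Condition on any history with $\theta^{k_i}\in\mathcal G_i$. With probability at least $1-C'(\lambda^2W(t_i/4)+1/t_i)$, we have $x_k\ge R_i/2$ for $k_i\le k\le k_{i+1}$, and $\theta^{k_{i+1}}\in\mathcal G_{i+1}$.*

*Proof.* Drop the index $i$ from the parameters, and use primes for those of index $i+1$. Define
$$X_j=R+j\ell,\qquad M_k=-\lambda\sum_{k_i\le j<k}\gamma_j\xi_jy_j,\qquad \tilde x_k=x_k-M_k,$$
$$h(s)=\frac\ell{10}+\frac{v'(s-t)_+}{100}.$$
Thus $\tilde x_{k+1}=\tilde x_k-\gamma_k\partial_x\Phi(\theta^k)$. We call $-\partial_x\Phi(\theta^k)$ the *speed* of $\tilde x$.

Let $\tau$ be the first $k\in[k_i,k_{i+1}]$ at which one of the following occurs, with $\tau=\infty$ if there is none:

- $|M_k|>h(S_k)$;
- $S_k>t$ and $\tilde x_k<X_J$.

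**(a) The path before $\tau$.** We show by induction that, for $k\in[k_i,k_{i+1}]$ with $k<\tau$,
$$R/2\le x_k\le1.01R+1.02v'S_k\le0.8R'. \tag{13}$$
The last inequality follows from $S_k\le t'/4+1$ and $R\le R'/100$. The range $[R/2,0.8R']$ meets no other ratchet. In this range the speed is at most $\ell$, and it equals $v'$ when $x\ge X_J+2\ell$. Considering the last earlier index at which $x<X_J+2\ell$, we get
$$x_k\le X_J+3\ell+2h(S_k)+v'S_k.$$
By (12), this gives the upper bound in (13).

For the lower bound, first suppose that $S_k\le t$, so that $|x_k-\tilde x_k|\le\ell/10$. As long as $\tilde x_k<X_0$, the speed is at least $3R/t$. Hence $\tilde x$ increases until it reaches $X_0$, which it does before time $t/2$ unless $\tau$ has occurred.

Moreover, $\tilde x$ cannot cross any of $X_0,\dots,X_J$ backwards. If $\tilde x_k\in[X_j,X_j+\ell/5]$, no obstacle acts and the speed is positive. If $\tilde x_k>X_j+\ell/5$, a backward step has length at most $4\gamma_k\ell\|\psi\|_\infty\le\ell/5$.

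Now let $k_*$ be the first index with $S_k>t$, and suppose that $k_*\le k<\tau$. We claim that
$$\tilde x_k\ge X_J+v'(S_k-S_{k_*}). \tag{14}$$
This holds at $k_*$ by the definition of $\tau$. If it holds at $k$, then $x_k\ge X_J-\ell/5$. So $x_k$ is past the last obstacle, the speed is at least $v'$, and (14) holds at $k+1$. This completes the proof of (13). It also shows that $\partial_y\Phi(\theta^k)=0$ for $k_*\le k<\tau$.

If $\tau=\infty$, (14) gives $x_{k_{i+1}}\ge v'(0.99t'/4-t-1)\ge0.7R'$.

**(b) The noise in $x$ is small.** Put $\pi_{j,k}=\prod_{j\le l<k}(1-\varepsilon\gamma_l)$. Telescoping gives
$$\sum_{j<k}\gamma_j\pi_{j+1,k}\le1/\varepsilon,\qquad \sum_{k\ge j}\gamma_k\pi_{j,k}\le1/\varepsilon.$$
For $k\le\tau$,
$$y_k=\pi_{k_i,k}y_{k_i}-\sum_{j=k_i}^{k-1}\gamma_j\pi_{j+1,k}\partial_y\Phi(\theta^j)-\lambda\sum_{j=k_i}^{k-1}\gamma_j\pi_{j+1,k}\xi_jx_j\mathbf 1_{j<\tau}. \tag{15}$$
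The second term has absolute value at most $C_1\ell/\varepsilon=C_1\sigma$.

By (13) and $v't\le\sqrt BR$, we have $|x_j|\le C'(R/\ell)h(S_j)$ for $j<\tau$. By (10), $\gamma_j/N_j\le1024\,T(t)$ for all $j\ge k_i$. The third term of (15) is a sum of orthogonal variables, so its second moment is at most $C'h(S_k)^2$. Consequently,
$$\mathbb E[y_k^2\mathbf 1_{k<\tau}]\le C'(1+t\pi_{k_i,k}^2)\,h(S_k)^2.$$
The Hájek–Rényi–Chow inequality (Lemma 3), applied to the stopped martingale $M$, now gives
$$\mathbb P\big(\tau<\infty,\ |M_\tau|>h(S_\tau)\big)\le C'\lambda^2\sum_{k\ge k_i}w_k(1+t\pi_{k_i,k}^2)\le C'\lambda^2W(t/4). \tag{16}$$
In the last step we used $tT(t)\le\frac43W(t/4)$.

**(c) The noise in $y$ opens the obstacles.** Let $\bar x_k$ be the projection of $x_k$ onto $[R/2,2R]$. Define
$$Y_{k_i}=y_{k_i},\qquad Y_{k+1}=(1-\varepsilon\gamma_k)Y_k-\lambda\gamma_k\xi_k\bar x_k.$$
As long as $k<\tau$, $S_k\le t$ and $\tilde x$ has not reached $X_J$, this projection is inactive. Hence
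$$|y_k-Y_k|\le C_1\sigma. \tag{17}$$

Write $\varsigma=\sigma/\sqrt\varepsilon$. Take indices $k_i\le p<q$ with $S_q\le t$ and $S_q-S_p\ge\varepsilon^{-2}$, and set $\zeta=Y_q-\pi_{p,q}Y_p$. This is a sum of independent signs with predictable coefficients. The coefficients have deterministic bounds whose squares sum to at most $C\varsigma^2$. The Azuma–Hoeffding inequality therefore gives $\mathbb E_p\zeta^4\le C\varsigma^4$. Also $\mathbb E_p\zeta=0$, and
$$\mathbb E_p\zeta^2\ge\frac{\sigma^2}4\sum_{p\le j<q}\gamma_j\pi_{j+1,q}^2\ge\frac{\sigma^2}{8\varepsilon}(1-\pi_{p,q}^2)\ge\frac{\varsigma^2}{16}.$$
By Hölder's inequality, $\mathbb E_p\zeta_+=\mathbb E_p\zeta_-=\frac12\mathbb E_p|\zeta|$ is at least a universal multiple of $\varsigma$. The Paley–Zygmund inequality then provides a universal $c>0$, fixed from now on, such that
$$\mathbb P_p(\zeta\ge c\varsigma)\ge c,\qquad \mathbb P_p(\zeta\le-c\varsigma)\ge c. \tag{18}$$

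Place $n=\lceil\varepsilon^2t/4\rceil$ consecutive *trials* in the time interval $[t/2,t]$. Each consists of deterministic indices $p<q<p^+$ with
$$S_q-S_p\in[\varepsilon^{-2},\varepsilon^{-2}+1],\qquad S_{p^+}-S_q\in[2,3],$$
and the next trial starts at $p^+$. At the start of a trial, let $j$ be the largest index in $\{0,\dots,J\}$ with $\tilde x_p\ge X_j$, or $0$ if there is none. The trial is *calm* if $|Y_p|\le\varsigma/\varepsilon$. It is *successful* if
$$(-1)^{j+1}Y_k\ge c\varsigma/8\quad\text{for all } q\le k<p^+.$$

*A calm trial succeeds with conditional probability at least $c/2$.* For small $\varepsilon$, we have $\pi_{p,q}|Y_p|\le e^{-1/\varepsilon}\varsigma/\varepsilon\le c\varsigma/2$. By (18), $(-1)^{j+1}Y_q\ge c\varsigma/2$ with probability at least $c$.

On $[q,p^+]$ we have $\pi_{q,k}\ge1/2$. The process $Y_k/\pi_{q,k}$ is a martingale whose increments have total variance at most $C\sigma^2=C\varepsilon\varsigma^2$. For small $\varepsilon$, Doob's inequality keeps it within $c\varsigma/4$ of $Y_q$ with conditional probability at least $1/2$. This proves the assertion.

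*Most trials are calm.* We have
$$|Y_{p^+}|\le\tfrac12|Y_p|+|\zeta^+|,\qquad \zeta^+=Y_{p^+}-\pi_{p,p^+}Y_p,\qquad \mathbb E_p(\zeta^+)^2\le C\varsigma^2.$$
At the first trial, $\mathbb EY_p^2\le t\sigma^2e^{-2\varepsilon(t/4-1)}+C\varsigma^2\le C\varsigma^2$. Sum the recursion over the trials. Chebyshev's inequality, applied to the first value of $Y_p$ and to the martingale $\sum(|\zeta^+|-\mathbb E_p|\zeta^+|)$, shows that
$$\sum_{\text{trials}}|Y_p|\le Cn\varsigma$$
outside an event of probability $C/n$. In that case at most $C\varepsilon n\le n/2$ trials are not calm.

The number of successes minus the sum of their conditional probabilities is a martingale of variance at most $n$. Hence, outside an event of probability $C/n\le C'/t$, there are at least $cn/8$ successes. By (12), $cn/8\ge J$ when $A$ and $t_1$ are large.

*Each success crosses a cell.* Suppose that the event in (16) does not occur, so that $\tau$ does not occur up to time $t$. By (a), $\tilde x\ge X_0$ during all trials. Consider a successful trial with $j<J$, and suppose that $\tilde x$ stays below $X_{j+1}$ throughout it.

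For small $\varepsilon$ we have $c\varsigma/8\ge(C_1+1)\sigma$. By (17), $(-1)^jy_k\le-\ell$ for $q\le k<p^+$, so obstacle $j$ exerts no force on $x$. No other obstacle is within reach, because $\tilde x_k\in[X_j,X_{j+1})$ and $|M_k|\le\ell/10$. The speed thus equals $\ell$ for a time at least $2$, which is impossible in a cell of length $\ell$.

So $J$ successes bring $\tilde x$ to $X_J$ by time $t$, and (a) prevents it from returning. We have proved
$$\mathbb P(\tau<\infty)\le C'\left(\lambda^2W(t/4)+1/t\right).$$

**(d) The final value of $y$.** Use (15) at $k=k_{i+1}$. On $\{\tau=\infty\}$, the derivative $\partial_y\Phi(\theta^j)$ vanishes for $j\ge k_*$. The first two terms therefore total at most
$$(\sqrt t+C_1)\,\sigma\,e^{-\varepsilon(t'/4-t-1)}$$
in absolute value. Split the third term at time $t'/8$, and use $|x_j|\le R'$. Its second moment is at most
$$\frac{\lambda^2R'^2}{\varepsilon}\left(T(t'/8)+T(0)e^{-\varepsilon(t'/8-1)}\right). \tag{19}$$
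By (10), $T(t')\ge A^2/(\lambda t')^2$, so the exponentially small terms are negligible for large $t_1$. The first bound is then at most $\sigma'$, and (19) is at most $C'\sigma'^2$. Chebyshev's inequality gives
$$\mathbb P\big(\tau=\infty,\ |y_{k_{i+1}}|>\sqrt{t'}\sigma'\big)\le C'/t'.$$
Together with (a) and (c), this proves the lemma. ∎

#### Step 4: initialization and conclusion

In the strip $|x|\le0.8R_1$, we have $F=\frac\varepsilon2y^2-v_1x$. Let $\check\theta^k=(\check x_k,\check y_k)$ be the iterates for the objective $\frac\varepsilon2y^2-x$, started at the origin with the same signs. They do not depend on $t_1$. By linearity, $\theta^k=v_1\check\theta^k$ up to the first exit from the strip.

In the $L^2$ norm,
$$\|\check\theta^{k+1}\|_{L^2}^2\le(1+\lambda^2w_k)\left(\|\check\theta^k\|_{L^2}+\gamma_k\right)^2,$$
so $\|\check\theta^k\|_{L^2}\le e^{\lambda^2W_0/2}S_k$. The martingale $\check x_k-S_k$ therefore has variance $O(\sum_{j<k}w_jS_j^2)$, which is $o(S_k^2)$ by dominated convergence. By Doob's inequality,
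$$\max_{k\le k_1}|\check x_k-S_k|\le t_1/100$$
with probability tending to one as $t_1\to\infty$. On this event the iterates stay in the strip up to $k_1$, and $x_{k_1}\in[0.7R_1,0.8R_1]$.

The computation leading to (19) gives $\mathbb E(v_1\check y_{k_1})^2=O(\sigma_1^2)$, with a constant independent of the admissible time $t_1$. Thus $\mathbb P(\theta^{k_1}\in\mathcal G_1)\ge0.995$ for large $t_1$.

Choose the times so that $C'$ times the sum (11) is at most $0.005$. By Lemma 1, with probability at least $0.99$ we have, for every $i$, both $\theta^{k_i}\in\mathcal G_i$ and $x_k\ge R_i/2$ on $[k_i,k_{i+1}]$. On this event $\|\theta^k\|\to\infty$, and $F(\theta^k)\to\infty$ by coercivity. In the polynomial case, $\|\nabla F(\theta^{k_i})\|\ge v_i\to\infty$. ∎

### B.3 Proof of Corollary 1

Statement 1 implies statement 2 by Theorem 2. For an average of two smooth functions $F_1,F_2$, the error of one sample is $\pm\frac12(\nabla F_1-\nabla F_2)$. It grows at most linearly, so (BG) holds, and statement 2 implies statement 3.

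If statement 1 fails, then $H>0$. Choose $L$ small enough that $\sup_k\gamma_k\le1/(C_0L)$, and then $a$ with $aLH>C_0$. Theorem 3 contradicts statement 3. ∎

### B.4 Proof of Theorem 1

Constants $C$ may now depend on $f$, $p$, $\eta$, $\theta^0$ and $\Lambda$. Rescaling by $\Lambda$ only replaces the norm by an equivalent one, so the estimates below hold for any fixed $\Lambda$. We apply Proposition 1 to $\mathcal L$, with smoothness constant $2L$.

**Coercivity.** For any $x$, smoothness gives $f\le f(x)+L/2$ on at least half of the unit ball centered at $x$. Integrability of $e^{-\eta f}$ therefore forces $f(x)\to\infty$ as $\|x\|\to\infty$. Let $x^*$ minimize $f$. Adding a constant, assume that $f(x^*)=0$.

Suppose that $\|\theta_n\|\to\infty$. Along a subsequence, $\theta_n/\|\theta_n\|$ converges to some $(\bar\mu,\bar\Sigma)\ne0$. Since $p$ is a density, $\bar\mu+\bar\Sigma z\ne0$ almost surely. Hence $\|\mu_n+\Sigma_nz\|\to\infty$ almost surely, and Fatou's lemma gives $\mathcal F(\theta_n)\to\infty$ along the subsequence. Thus $\mathcal F$ is coercive.

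The Kullback–Leibler divergence from the law of $\mu+\Sigma z$ to the density proportional to $e^{-\eta f}$ is nonnegative. This reads $\eta\mathcal F-\log\det\Sigma\ge-C$, or
$$(1-\eta)\mathcal F\le\mathcal L+C. \tag{20}$$
So $\mathcal L$ is coercive on $\Theta_L$ and attains its minimum there.

**Variance.** A nonnegative $L$-smooth function $\phi$ on a Euclidean space satisfies $\|\nabla\phi\|^2\le2L\phi$. Applying this to $\mathcal F$, and then using (20), we get
$$\mathcal F(\theta)\le2\mathcal F(\hat\theta)+L\|\theta-\hat\theta\|^2\le C(1+V(\theta)). \tag{21}$$

The variance of one gradient estimate is at most $\mathbb E[\|\nabla f(x)\|^2(1+\|z\|^2)]$. Split this expectation at $\|z\|=\varrho$, where $\varrho\ge1$. When $\|z\|\le\varrho$, use $\|\nabla f(x)\|^2\le2Lf(x)$. When $\|z\|>\varrho$, use
$$\|\nabla f(x)\|^2\le L^2\|x-x^*\|^2\le C(1+\|\theta-\theta^0\|^2)\|z\|^2.$$
With (21), this gives, for every $\varrho\ge1$,
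$$\mathbb E\|g(\theta)-\nabla\mathcal L(\theta)\|^2\le C\,\mathbb E\left[\|z\|^4\mathbf 1_{\|z\|>\varrho}\right]\|\theta-\theta^0\|^2+C\varrho^2(1+V(\theta)). \tag{22}$$

**Choice of the splitting level.** The level $\varrho$ appears only in the analysis, so it may depend on $k$. Set $\vartheta=1/2$ if $m=1$, and $\vartheta=2(m-1)/(q-4)$ otherwise. In both cases $\vartheta\in(0,1)$. Take $\varrho_k^2=\max(1,W_k^{-\vartheta})$. Then (22) gives (3) with
$$a_k=C\,\mathbb E\left[\|z\|^4\mathbf 1_{\|z\|>\varrho_k}\right],\qquad b_k=c_k=C\varrho_k^2.$$
These sequences are summable against $w_k$, because $(a_k)$ is bounded and
$$\sum_kw_kW_k^{-\vartheta}\le\int_0^{W_0}s^{-\vartheta}\,ds<\infty.$$
Moreover, $(a_k)$ is nonincreasing, and
$$a_k\le C\varrho_k^{4-q}\,\mathbb E\left[\|z\|^q\mathbf 1_{\|z\|>\varrho_k}\right]=o(W_k^{m-1}).$$
Consequently,
$$S_k\sum_{j\ge k}a_jw_j\le a_kS_kW_k=o(S_kW_k^m)\to0.$$
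Condition (4) therefore holds for large $K$. Proposition 1 gives the summability bound, boundedness of the iterates, convergence of $\mathcal L(\theta^k)$, and $G(\theta^k)\to0$.

**The full gradient vanishes.** By boundedness and continuity, it remains to show that $G(\theta)=0$ implies $\nabla\mathcal L(\theta)=0$. At such a point, the first-order conditions on $\Theta_L$ give $\nabla_\mu\mathcal L=0$. They also say that $P=\nabla_\Sigma\mathcal L$ is positive semidefinite, with range contained in $\ker(\Sigma-L^{-1/2}I)$.

Let $u$ be a unit vector in this kernel. Reflecting $z$ across $u^\perp$ preserves its law and sends $x=\mu+\Sigma z$ to $x'=x-2L^{-1/2}\langle u,z\rangle u$. Hence
$$u^\top(\nabla_\Sigma\mathcal F)u=\tfrac12\,\mathbb E\big[\langle\nabla f(x)-\nabla f(x'),u\rangle\langle u,z\rangle\big]\le\sqrt L\;\mathbb E\langle u,z\rangle^2=\sqrt L=u^\top\Sigma^{-1}u.$$
Thus $u^\top Pu\le0$ for every such $u$, which forces $P=0$. ∎

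## C Auxiliary results

**Lemma 2 (Weighted Hardy inequality, cf. [15]).** *Let $\omega_n,\rho_n\ge0$ for $n\ge0$, and suppose that $(n+1)\sum_{j\ge n}\omega_j\le B$ for every $n$. Then*
$$\sum_n\omega_n(\rho_0+\dots+\rho_n)^2\le4B\sum_n\rho_n^2.$$

*Proof.* Let $P_n=\rho_0+\dots+\rho_n$ and $P_{-1}=0$. All terms below are nonnegative, so we may exchange sums:
$$\sum_n\omega_nP_n^2=\sum_n(P_n^2-P_{n-1}^2)\sum_{j\ge n}\omega_j\le B\sum_n\frac{P_n^2-P_{n-1}^2}{n+1}=B\sum_n\frac{P_n^2}{(n+1)(n+2)}.$$
The classical Hardy inequality $\sum_n(P_n/(n+1))^2\le4\sum_n\rho_n^2$ concludes. ∎

**Lemma 3 (Standard martingale results).**

1. *(Maximal inequality.) A nonnegative supermartingale $(Z_k)$ satisfies $\mathbb P(\sup_kZ_k>s)\le\mathbb EZ_0/s$ for every $s>0$.*
2. *(Robbins–Siegmund [20].) Let $V_k,\beta_k\ge0$ be adapted, with $\mathbb E_kV_{k+1}\le V_k+\beta_k$ and $\sum_k\beta_k<\infty$ almost surely. Then $V_k$ converges almost surely to a finite limit.*
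3. *(Hájek–Rényi–Chow [6].) Let $(M_k)$ be a square integrable martingale with $M_0=0$, and let $(h_k)$ be positive, deterministic and nondecreasing. Then*
$$\mathbb P\big(\exists k:\ |M_k|>h_k\big)\le\sum_{k\ge1}\frac{\mathbb E(M_k-M_{k-1})^2}{h_k^2}.$$
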